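# How Much Staleness Can a Monotonic Consistent Cache Use?

Claude

*Autonomous unpublished manuscript*

## Abstract

Monotonic consistent caching (MCC) lets a read use items that are up to $s$ versions old. We determine how many database fetches this can save when every read requests $r\ge 2$ uniformly random items out of $n$, and items are written one at a time at equal Poisson rates. Let $\lambda$ be the number of reads of an item per write, and let $\theta(\theta+1)=(r-1)\lambda$. Suppose that $r$ is fixed, $\lambda$ is bounded away from zero, $n\ge(1+\theta)^{s+2}$, and $s$ or $\lambda$ grows. We prove that the optimal number of fetches per write is asymptotically
$$\frac{1-e^{-u}}{u},\qquad u=(s+1)\,\frac{\ln(1+\theta)}{\theta}.$$
The lower bound allows unlimited space, any version selection and full knowledge of the future. An online policy with one slot per item attains it. If instead $n\le(1+\theta)^{s+1}$, $\lambda\le\sqrt n$ and one item is written sufficiently often, the same formula holds as $n$ grows, with $u=(\ln n)/\theta$. In particular, there are i.i.d. workloads on which either monotonicity or consistency alone costs at most about $1/s$ fetches per write, while the two together force almost every write to be fetched.

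## 1 Introduction

An and Cao [1] introduced MCC for caches that serve set-based reads. Each read must see one database snapshot (*consistency*), no item may go back to an older version (*monotonicity*), and no item may be more than $s$ versions behind. The purpose of the staleness bound is to let the cache skip versions. An isolated item needs only one fetch per $s+1$ writes. Under MCC, however, items are not isolated.

**Example 1:** Let $s=1$, and let the cache hold the initial versions of three items, `price`, `stock` and `views`. The database receives a write to `price`, a write to `stock`, and two writes to `views`, in this order. Two reads follow: first {`stock`, `views`}, then {`price`, `stock`}.

The first read cannot use the cached `views`, so by consistency it sees the new `stock`. By monotonicity the second read also sees the new `stock`, and by consistency it needs the new `price`. Thus `price` must be fetched, although it is within the staleness bound and is never read together with `views`. Dropping either guarantee avoids this fetch. □

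We show that such cascades need no adversary. On large random workloads they determine the cost of the best possible cache.

**Contributions.** We study two i.i.d. workloads with uniformly random reads of fixed size and single-item writes. In the *uniform* workload, all items have the same write rate and $n$ is at least exponential in $s$. In the *hot* workload, one item is written frequently and $n$ may be polynomial in $s$. All results are asymptotic, and Section 3 gives the exact conditions.

1. *A lower bound.* Every MCC schedule needs about $(1-e^{-u})/u$ fetches per write to the items that are not hot, where $u$ is an explicit *effective staleness*. The fetch rate tends to 1 when $\lambda\gg(s\ln s)^2$ in the uniform workload, and when $\lambda\gg\ln^2 n$ in the hot workload.
2. *A matching policy.* An online policy attains the bound, given $n$ slots, a multi-version database and the workload parameters. With this much space, neither batching nor predictions can improve the leading term.
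3. *The price of both guarantees.* In a range of read-heavy workloads, MCC costs at least $(1-o(1))s$ times as much as either guarantee alone. For the uniform workload with fixed $\lambda$, we also find the optimal cost under per-client monotonicity, a variant that [1] leaves as future work.
4. *Limits of Eager and Lazy.* On the uniform workload with fixed $\lambda$ and growing $s$, neither version selection strategy of [1] is within a constant factor of optimal when items are fetched on demand.

**Organization.** Section 2 gives the model and Section 3 states the main theorem. Section 4 characterizes and counts cascades. Section 5 proves the lower bound, Section 6 presents the policy, and Section 7 derives the remaining results.

**Related Work.** Earlier work falls into three groups.

*Consistent caches.* The closest work is [1], which follows the study of consistent caching in [2]. It proves that optimal scheduling is NP-hard with Eager, and gives policies that are optimal or competitive with Lazy. It does not bound the savings that staleness makes possible. TxCache [3] serves transactions from slightly stale snapshots. Tomsic et al. [4] prove impossibility results relating consistency, delay and freshness. Session guarantees are studied in [5, 6]. Serving reads from periodic snapshots is standard, as in Silo [7]. For our policy, the new parts are the period and the proof of optimality.

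*Stochastic staleness.* Probabilistic models of staleness exist for quorums [8], lazy replication [9] and cache invalidation [10]. To our knowledge, none of them treats the propagation of constraints between items, and the optimal average-case cost of MCC was not known.

*Cascades.* Our chains resemble the domino effect [11] and zigzag paths [12] in checkpointing. Branching processes were applied to cascading rollbacks in [13]. We pair a first-moment count with an exploration process, as is usual for first-passage percolation [14] and random temporal graphs [15, 16]. A chain differs from a temporal path in that it must be ordered both in its reads and, in the opposite direction, in its writes. This is why its growth rate $\theta$ is of order $\sqrt\lambda$.

## 2 Preliminary

**Versions.** The database has $n$ items. Let $v_d(t)$ be the number of writes to item $d$ in $(0,t]$. Version $v\ge1$ of $d$ is *created* by the $v$-th write to $d$, and version 0 is created at time 0. A read $R$ is a set of items and arrives at time $t(R)$. All requests have distinct times.

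**Schedules.** A *schedule* gives each read $R$ a snapshot time $\tau(R)\in[0,t(R)]$. The read *sees* version $v_d(\tau(R))$ of each $d\in R$, so it is consistent. For every $d\in R$ we require:

- **(S)** $v_d(\tau(R))\ge v_d(t(R))-s$;
- **(M)** $v_d(\tau(R))\ge v_d(\tau(R'))$ for every earlier read $R'$ containing $d$.

The *cost* of a schedule is the number of pairs $(d,v)$ with $v\ge1$ such that some read sees version $v$ of $d$.

Every MCC schedule in the sense of [1] induces such a schedule, and it must fetch each of these versions. Our lower bounds therefore hold for every cache size, even with prefetching. Conversely, by (M), a cache with one slot per item that starts with the initial versions needs exactly this many fetches.

**Version selection.** When a read cannot be served from the cache, Eager fetches current versions. Lazy fetches from the oldest snapshot that satisfies (S) and (M). A policy is *on-demand* if it fetches a version only when the read being served is going to see it.

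## 3 Caching under Random Workloads

**Workloads.** Fix an integer $r\ge2$ and a constant $\lambda_0>0$, and let $\lambda\ge\lambda_0$. Each $r$-set of items is read according to a Poisson process of rate $\lambda/\binom{n-1}{r-1}$. Each *ordinary* item is written according to a Poisson process of rate 1. All processes are independent, so the sequence of requests is i.i.d. Put
$$q=s+1,\qquad \mu=(r-1)\lambda,\qquad \theta=\frac{\sqrt{1+4\mu}-1}{2}.$$
Thus $\theta(\theta+1)=\mu$. An item is read at rate $\lambda$, and two given items are read together at rate $\mu/(n-1)$.

- *Uniform workload.* All items are ordinary, and $n\ge(1+\theta)^{s+2}$. Set $B=q\ln(1+\theta)$.
- *Hot workload.* One item $h$ is written at a Poisson rate of at least $q\theta$, and the others are ordinary. Here $n\le(1+\theta)^{s+1}$ and $\lambda\le\sqrt n$. Set $B=\ln n$.

The *effective staleness* is $u=B/\theta$. Asymptotic notation refers to any sequence of such workloads with $B\to\infty$. Note that $n\ge e^B$ and that $\theta$ is bounded away from zero.

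**Fetch rate.** Let $\mathrm{OPT}_T$ be the least cost of a schedule for the requests in $[0,T]$. Define
$$\rho^*=\liminf_{T\to\infty}\frac{\mathbb E\,\mathrm{OPT}_T}{nT}.$$
For a policy $\mathcal P$, define $\rho(\mathcal P)$ in the same way from its number of fetches, with $\limsup$. Up to a factor $1+O(1/n)$, these rates count fetches per ordinary write.

Let $\Phi(x)=(1-e^{-x})/x$, with $\Phi(0)=1$. This function is decreasing, and $\Phi(x)\ge 1/(1+x)$.

**Theorem 1:** *On both workloads, as $B\to\infty$:*

1. $\rho^*\ge(1-o(1))\,\Phi(u)$.
2. *There is an online policy* eMCP, *using $n$ slots, with* $\rho(\mathrm{eMCP})\le(1+o(1))\,\Phi(u)$. □

On the uniform workload with fixed $\lambda$ and large $s$, the cache can thus use only a fraction $\ln(1+\theta)/\theta$ of the staleness it is allowed. For $r=8$ and $\lambda=1$, $19$ and $500$, this fraction is about $0.53$, $0.23$ and $0.07$.

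**Corollary 2:** *Let $\lambda^*=(s\ln s)^2$ for the uniform workload with $s\to\infty$, and $\lambda^*=\ln^2n$ for the hot workload with $n\to\infty$. Then $\rho^*\to0$ if $\lambda/\lambda^*\to0$, and $\rho^*\to1$ if $\lambda/\lambda^*\to\infty$.* □

**Proof:** We have $\theta=\Theta(\sqrt\lambda)$, and $u$ decreases in $\theta$. At $\theta=K\sqrt{\lambda^*}$ with $K$ fixed, $u\to1/K$. So $u\to\infty$ in the first case and $u\to0$ in the second. □

## 4 How Freshness Spreads

### 4.1 Characterization

We define the oldest possible snapshots $L(R)$ in order of arrival. Let $F_d(t)$ be the creation time of the newest of the following versions of $d$: version $\max\{0,v_d(t)-s\}$, and all versions seen under $L$ by reads before $t$. Put
$$L(R)=\max_{d\in R}F_d(t(R)).$$

**Chains.** Let $0\le a<b$. A *chain for $d$ in the window $(a,b)$* consists of items $d_0=d,d_1,\dots,d_j$, where $j\ge0$, and times
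$$a=w_0<w_1<\dots<w_j<t_j<\dots<t_1<t_0=b$$
such that:

- for $1\le i\le j$, item $d_{i-1}$ is written at $w_i$, and a read at $t_i$ contains both $d_{i-1}$ and $d_i$;
- item $d_j$ has at least $q$ writes in $(w_j,t_j]$.

A chain remains a chain when its window is enlarged. It is *canonical* if its items are distinct and each $w_i$, $i\ge1$, is the first write to $d_{i-1}$ after $w_{i-1}$.

**Lemma 3:** *(1) $L$ is a schedule, and every schedule $\tau$ satisfies $\tau\ge L$. (2) $F_d(b)>a$ if and only if $d$ has a chain in $(a,b)$. In that case it has a canonical one.* □

**Proof:** (1) By construction, $L$ satisfies (S) and (M). Suppose $\tau\ge L$ on all reads before $R$. Then (S) and (M) force $\tau(R)\ge F_d(t(R))$ for each $d\in R$.

(2) Given a chain, use induction on $j$. If $j=0$, version $v_d(b)-s$ was created after $a$. Otherwise $F_{d_1}(t_1)>w_1$ by induction. The read at $t_1$ then sees a version of $d$ created at or after $w_1$, so $F_d(b)>a$.

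Conversely, let $F_d(b)>a$, and use induction on the number of reads before $b$. If $d$ has at least $q$ writes in $(a,b]$, take $j=0$. Otherwise, consider the first read that sees a version of $d$ created after $a$. Let $t_1<b$ be its time and $w_1$ the creation time of that version. We have $F_d(t_1)\le a$, so another item $d_1$ of this read has $F_{d_1}(t_1)\ge w_1$. The inequality is strict because write times are distinct. Prepend $d$ to a chain for $d_1$ in $(w_1,t_1)$.

To make a chain canonical, first cut out the part between any two occurrences of an item. Then, for $i=1,\dots,j$ in turn, move $w_i$ back to the first write to $d_{i-1}$ after $w_{i-1}$. □

### 4.2 The Threshold for Chains

Windows shorter than $u$ rarely contain a chain.

**Lemma 4:** *For every ordinary $d$, every $t\ge0$ and every $\varepsilon\in(0,1)$,*
$$\Pr\big[F_d(t)>\max\{0,\,t-(1-\varepsilon)u\}\big]\le\frac6\varepsilon\,e^{-\varepsilon^2B}.\qquad\square$$

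**Proof:** Put $x=(1-\varepsilon)u$ and $\theta'=(1+\varepsilon)\theta$. We count canonical chains for $d$ in a given window of length at most $x$.

First consider chains of ordinary items. Fix $j$ and $d_1,\dots,d_j$; there are at most $(n-1)^j$ choices of items. Since the items are distinct, the gaps $A_i=w_i-w_{i-1}$ are independent exponentials of rate 1. The time $\Gamma$ from $w_j$ to the $q$-th later write to $d_j$ is a sum of $q$ further independent exponentials.

Put $b_i=t_{i-1}-t_i$. By the Mecke formula, the expected number of tuples of suitable reads with $(b_1,\dots,b_j)$ in a given region is $(\mu/(n-1))^j$ times the volume of that region.

A chain requires $\sum A_i+\sum b_i+\Gamma\le x$. Bound the indicator of this event by $\exp(\theta'(x-\sum A_i-\sum b_i-\Gamma))$. Taking expectations, integrating over the $b_i$ and summing over $j$, we find that the expected number of chains is at most
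$$e^{\theta'x}(1+\theta')^{-q}\sum_{j\ge0}\Big(\frac{\mu}{\theta'(1+\theta')}\Big)^j\le e^{(1-\varepsilon^2)B}\cdot e^{-B}\cdot\frac2\varepsilon .$$
Here we used that the ratio of the series is at most $1/(1+\varepsilon)$, and that $(1+\theta)^{-q}\le e^{-B}$ in both workloads.

In the hot workload, truncate a chain that contains $h$ at $d_j=h$. Count these truncated chains in the same way, with one fewer choice of item and without $\Gamma$. The factor $(1+\theta')^{-q}$ becomes $1/(n-1)\le2e^{-B}$. Adding the two bounds proves the lemma. □

Slightly longer windows almost always force a recent snapshot.

**Lemma 5:** *Fix $\varepsilon\in(0,1)$ and let $x=(1+\varepsilon)u$. With probability $1-o(1)$, uniformly in ordinary $d$ and $t\ge x$, some read $R\ni d$ before time $t$ has $L(R)>t-x$.* □

**Proof:** We grow a tree of $m$ items and then look for a short chain at one of them. In Step 3 we choose $m$ and a length $\ell>0$ such that
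$$m=o(n),\qquad \ln m+\theta\ell\le B+o(B).\tag{1}$$

*Step 1: exploration.* The exploration has its own time $\sigma$. Each discovered item is *waiting* or *active*, and holds a window of length $x-\sigma$. Initially only $d$ is discovered. It is active, with window $(t-x,t)$.

- A waiting item moves its left endpoint to the right at unit speed. When the endpoint meets a write to this item, the item becomes active.
- An active item moves its right endpoint to the left at unit speed. When the endpoint meets a read consisting of this item and $r-1$ undiscovered ordinary items, those items are discovered. Each starts as waiting, with a copy of the current window.

We stop when at least $m$ items have been discovered, or at $\sigma_0=x-\ell$, whichever comes first. By (1), $\sigma_0>0$ for large $B$.

It suffices to find a discovered item $d'\ne d$ with a chain in its current window. Indeed, let $(a,b)$ be the initial window of $d'$. Then $F_{d'}(b)>a$ by Lemma 3, so the read at time $b$ that discovered $d'$ has $L>a$. If the parent of $d'$ is $d$, then $a=t-x$ and we are done. Otherwise, $a$ is the time of a write to the parent, so the parent has a chain in its own initial window. Repeat the argument up the tree.

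*Step 2: growth.* Each write process is scanned at most once. The read process of an $r$-set is scanned only while exactly one member has been discovered, so it too is scanned at most once. All scans therefore move through unexamined parts of independent Poisson processes.

Let $N_0$ and $N_1$ count the waiting and active items. Until we stop, activations occur at rate $N_0$. Discoveries of $r-1$ items occur at rate at least $(1-\eta)\lambda N_1$, where $\eta=O(m/n)=o(1)$. Put
$$V=N_1+\frac{N_0}{1+\theta}.$$
It starts at 1. An activation adds $\theta/(1+\theta)$ and a discovery adds $(r-1)/(1+\theta)$. So its jumps lie in $[0,r]$, and its drift is at least
$$\frac{\theta N_0}{1+\theta}+(1-\eta)\frac{\mu N_1}{1+\theta}\ge(1-\eta)\theta V .$$

Let $H(v)=\ln v-r/v$. For $v\ge1$ and $0\le\xi\le r$,
$$H(v+\xi)-H(v)\ge\frac{\xi}{v+\xi}+\frac{\xi^2}{v(v+\xi)}=\frac\xi v .$$
Take $\kappa=\varepsilon/(4r)$. Then $e^{-\kappa\xi/v}-1\le-(1-\varepsilon/4)\kappa\xi/v$. It follows that
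$$\exp\big(-\kappa H(V_\sigma)+\kappa(1-\varepsilon/4)(1-\eta)\theta\sigma\big)$$
is a supermartingale up to the stopping time.

If we reach $\sigma_0$ with fewer than $m$ items, then $V<m$ and $H(V)-H(1)\le\ln m+r$. By optional stopping, this has probability at most
$$\exp\big(\kappa\,[\ln m+r-(1-\varepsilon/4)(1-\eta)\theta\sigma_0]\big).$$
By (1), $\ln m+\varepsilon B-o(B)\le\theta\sigma_0\le2B$. The expression in square brackets is thus at most $-\varepsilon B/2+o(B)$.

So with probability $1-o(1)$ we discover at least $m$ items, each with a remaining window of length at least $\ell$. The writes to an item inside its remaining window are still unexamined. So are all requests involving $h$.

*Step 3, uniform workload.* Take $\ell=q/(1+\theta)$, so that $q-\ell=\theta\ell$. Since $q!\le e\sqrt q\,(q/e)^q$, an item has at least $q$ writes in its remaining window with probability at least
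$$\frac{e^{-\ell}\ell^q}{q!}\ge p:=\frac{e^{\theta\ell-B}}{e\sqrt q}.$$
These events are independent, and each gives a chain with $j=0$. Moreover,
$$\zeta:=\frac1{pn}\le\frac{e\sqrt q\;e^{-q\theta/(1+\theta)}}{1+\theta}\to0,$$
because $\max\{q,\theta\}\to\infty$ and $\theta$ is bounded away from zero.

Let $K=\min\{B,\zeta^{-1/2}\}$ and $m=\lceil K/p\rceil+1$. Then $m/n\le\sqrt\zeta+2/n$. Since $q=O(B)$, also $\ln m+\theta\ell\le B+O(\ln B)$. So (1) holds. The probability that no item other than $d$ has a chain is at most $e^{-K}=o(1)$.

*Step 3, hot workload.* Take $K=\sqrt B$, $\ell=3K/\theta$ and $m=\lceil n/\sqrt K\rceil+1$, which satisfy (1). For each discovered $d'\ne d$, take a subwindow of length $\ell$ and divide it into thirds. Call $d'$ *lucky* if it is written in the first third, and is read in the last third together with $h$ and $r-2$ undiscovered ordinary items.

Such reads have rate $(1-o(1))\mu/n$. The items are lucky independently, each with probability
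$$\big(1-e^{-K/\theta}\big)\big(1-e^{-(1-o(1))K(1+\theta)/n}\big)\ge\frac1{1+\theta}\cdot\frac{K(1+\theta)}{2n}=\frac K{2n}.$$
Here $K(1+\theta)/n\to0$ because $\lambda\le\sqrt n$. So a lucky item exists with probability at least $1-e^{-\sqrt K/2}$.

Choose one without looking at the writes to $h$. The number of writes to $h$ in its middle third is Poisson with mean at least $Kq$, and is thus at least $q$ with probability $1-o(1)$. The lucky item and $h$ then form a chain. □

## 5 A Lower Bound for All Schedules

For a given schedule, let $f_d(t)$ be the newest version of $d$ seen before time $t$, or 0 if there is none. Let $G_d(t)$ be its creation time.

The event in Lemma 5 forces $f_d(t)\ge v_d(t-(1+\varepsilon)u)$ in every schedule. Item $d$ is written in the interval of length $y$ ending at $t-(1+\varepsilon)u$ with probability $1-e^{-y}$. Hence, for ordinary $d$ and $t\ge(1+\varepsilon)u+y$,
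$$\Pr\big[G_d(t)>t-(1+\varepsilon)u-y\ \text{ in every schedule}\big]\ge1-e^{-y}-o(1).\tag{2}$$

This suffices when $u$ is large. For bounded $u$, we must also show that a schedule cannot time the refreshes of different items separately. Fix $\alpha\in(0,1/2]$. The *clock* $\varphi(t)$ of a schedule is the $\lceil\alpha n\rceil$-th largest value of $G_d(t)$ over ordinary items. It is nondecreasing and at most $t$.

**Lemma 6:** *The following statements hold for all schedules simultaneously.*

*(a) Fewer than $\alpha n$ ordinary items have $f_d(t)>v_d(\varphi(t))$.*

*(b) If $\lambda\alpha^2\delta\ge2r$, then with probability $1-o(1)$ fewer than $\alpha n$ ordinary items have $f_d(t+\delta)<v_d(\varphi(t))$.*

*(c) Fix $\varepsilon\in(0,1)$ and $y$ with $1-e^{-y}>\alpha$. For $t\ge(1+\varepsilon)u+y$, with probability $1-o(1)$ we have $\varphi(t)>t-(1+\varepsilon)u-y$.*

*The probability bounds are uniform in $t$.* □

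**Proof:** (a) Such items have $G_d(t)>\varphi(t)$.

(b) Reads arrive at total rate $\lambda n/r$. Given two disjoint sets of at least $\alpha n$ items each, a random read meets both with probability at least $\alpha^2$. So, except with probability $3^ne^{-2n}$, every such pair of sets is met by a common read in $(t,t+\delta)$.

Now consider the ordinary items with $G_d(t)\ge\varphi(t)$, and those with $f_d(t+\delta)<v_d(\varphi(t))$. These sets are disjoint, and the first has at least $\alpha n$ members. By (M), a read in $(t,t+\delta)$ that meets the first set has a snapshot time of at least $\varphi(t)$. It cannot meet the second set, which therefore has fewer than $\alpha n$ members.

(c) By Markov's inequality, with probability $1-o(1)$ the event in Lemma 5 holds for all but $o(n)$ items. By the law of large numbers, $(1-e^{-y}-o(1))n$ items are written in the interval used for (2). □

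**Proof of Theorem 1(1):** By passing to subsequences, we may assume that $u$ converges in $[0,\infty]$.

*Case 1: $u\to\infty$.* Apply (2) with $y=\varepsilon u$. For each ordinary $d$, the times $t\in[(1+2\varepsilon)u,T]$ at which the event in (2) holds have expected measure at least $(1-o(1))T-O(u)$. A single version can equal $f_d(t)$ on a set of such times of measure at most $(1+2\varepsilon)u$, and version 0 never does. Hence
$$\rho^*\ge\frac{1-o(1)}{(1+2\varepsilon)u}.$$
Since $\Phi(u)\le1/u$ and $\varepsilon$ is arbitrary, the claim follows.

*Case 2: $u\to u_0<\infty$.* Then $\theta\to\infty$, and so $\lambda\to\infty$. Fix $X>u_0$ and an integer $J\ge2$ with $u_0+2/J<X$. Put $\gamma=1/J$ and $\alpha=\delta=\gamma^2$. Given a schedule, define
$$t_i=X+i\delta,\qquad \psi_i=\max\{\varphi(t_i),\,t_i-X\},\qquad z_i=\psi_{i+J-1}-\psi_i .$$
We use the indices $i\ge0$ with $t_{i+J}\le T$. The $\psi_i$ are nondecreasing, and $t_i-X\le\psi_i\le t_i$. Therefore
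$$0\le z_i\le X+\gamma,\qquad \sum_i z_i=(J-1)T-O(1),\tag{3}$$
where the sum telescopes and the error term depends only on $X$ and $J$.

Call $i$ *regular* if the following hold:

- every schedule has $\varphi(t)>t-X$ at $t=t_i$ and at $t=t_{i+J-1}$;
- the conclusion of Lemma 6(b) holds at $t=t_{i+J-1}$;
- in every interval $(a,b]\subseteq[t_i-X,t_{i+J}]$, at least $(1-e^{-(b-a)}-\alpha)n$ ordinary items are written.

Regularity depends only on the workload, and it has probability $1-o(1)$. For the first condition, use Lemma 6(c) with $y=\gamma$ and a small $\varepsilon$. For the second, use $\lambda\to\infty$. For the third, apply the law of large numbers to the boundedly many intervals with endpoints on a grid of spacing $\alpha/4$, and round $(a,b]$ inwards.

Let $i$ be regular. By Lemma 6(a,b), all but $2\alpha n$ ordinary items satisfy
$$f_d(t_i)\le v_d(\psi_i)\quad\text{and}\quad f_d(t_{i+J})\ge v_d(\psi_{i+J-1}).$$
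If such an item is written in $(\psi_i,\psi_{i+J-1}]$, then a new version of it is first seen in $[t_i,t_{i+J})$. The number of these items is at least
$$(1-e^{-z_i}-3\alpha)n\ge\big(\Phi(X+\gamma)z_i-3\alpha\big)n .$$

Sum this bound over the regular indices. Each version is counted at most $J$ times. There are at most $T/\delta$ indices, and in expectation $o(1)\cdot T$ of them are irregular. By (3),
$$\rho^*\ge(1-\gamma)\,\Phi(X+\gamma)-3\gamma-o(1).$$
Letting $J\to\infty$ and then $X\downarrow u_0$ completes the proof. □

## 6 An Asymptotically Optimal Online Policy

**The eMCP policy.** The policy divides time into epochs of length $\Delta=(1-B^{-1/3})u$. A read uses the snapshot at the start of its epoch, unless $L$ requires a newer one. For each item $d$, the policy stores the version number, the last $q$ write times and a counter $\mathrm{low}_d$, initially 0.

> **Algorithm 1: eMCP.** Upon a read $R$ at time $t$:
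>
> 1. For each $d\in R$, set $\mathrm{low}_d\leftarrow\max\{\mathrm{low}_d,\ v_d(t)-s\}$.
> 2. Let $L(R)$ be the latest creation time among the versions $\mathrm{low}_d$, $d\in R$.
> 3. For each $d\in R$, set $\mathrm{low}_d\leftarrow v_d(L(R))$.
> 4. Set $\tau(R)\leftarrow\max\{L(R),\ \Delta\lfloor t/\Delta\rfloor\}$.
> 5. For each $d\in R$, fetch version $v_d(\tau(R))$ into the slot of $d$ unless it is already there.

**Proof of Theorem 1(2):** Lines 1–3 compute the schedule $L$. Since $\tau\ge L$, condition (S) holds. Both arguments of the maximum in line 4 satisfy (M), so $\tau$ does too.

Call a read *exceptional* if it contains $h$ or has $L(R)>\Delta\lfloor t/\Delta\rfloor$. All other reads see only versions that are current at a multiple of $\Delta$. An ordinary item gets a new such version with probability $1-e^{-\Delta}$ per epoch. These reads therefore contribute at most $\Phi(\Delta)$ to the fetch rate.

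An exceptional read costs at most $r$ fetches. Reads of an item arrive at rate $\lambda$, independently of the past. Lemma 4 with $\varepsilon=B^{-1/3}$ gives
$$\rho(\mathrm{eMCP})\le\Phi(\Delta)+r\lambda\big(6B^{1/3}e^{-B^{1/3}}+e^{-B}\big),\tag{4}$$
where the term $e^{-B}$ accounts for $h$. Also $\Phi(\Delta)\le\Phi(u)/(1-B^{-1/3})$.

We may again assume that $u$ converges in $[0,\infty]$. If the limit is positive, then $\theta=O(B)$ and $\lambda=O(B^2)$. Since $u=O(B)$, we have $\Phi(u)=\Omega(1/B)$, so the second summand of (4) is $o(\Phi(u))$.

If $u\to0$, then $\Phi(u)\to1$. The policy fetches at most once per ordinary write and once per read of $h$, so its rate is at most $1+o(1)$. □

## 7 Implications

### 7.1 Weaker Guarantees

To drop monotonicity is to omit (M). To drop consistency is to allow a separate snapshot time for each item of a read.

**Proposition 7:** *Let $s\to\infty$ and $\ln\lambda=o(s)$. In the hot workload, assume also that $\lambda s=o(n)$. If either guarantee is dropped, some online policy with $n+r$ slots has fetch rate at most $(1+o(1))/s$.* □

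**Proof:** Without consistency, fetch the current version whenever a requested copy is too stale. This costs at most one fetch per $q$ writes to an ordinary item, and one per read of $h$.

Without monotonicity, use epochs of length $(1-\varepsilon)q$ and serve each read from the snapshot at the start of its epoch. If the read contains $h$, or an item with at least $q$ writes in this epoch, fetch current versions into the $r$ spare slots instead. By the Poisson Chernoff bound, the fetch rate is at most
$$\frac1{(1-\varepsilon)q}+r\lambda e^{-\varepsilon^2q/2},$$
plus $r\lambda/n$ in the hot workload. Let $\varepsilon\to0$ slowly. □

For example, take the uniform workload with $\lambda=s^3$, or the hot workload with $s=\lceil n^{1/3}\rceil$ and $\lambda=\ln^3n$. Either guarantee alone costs at most $(1+o(1))/s$ fetches per ordinary write. By Corollary 2, the two together cost $1-o(1)$.

**Corollary 8:** *Consider the uniform workload with fixed $\lambda$ and $s\to\infty$. Assign each read independently and uniformly to one of $c$ clients, with $c$ fixed. Require (M) only between reads of the same client. The optimal fetch rate of a shared cache with at least $n+r$ slots is*
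$$(1+o(1))\,\frac{\theta_c}{s\ln(1+\theta_c)},\qquad\text{where }\theta_c>0\text{ and }\theta_c(\theta_c+1)=\mu/c .\qquad\square$$

**Proof:** The reads of one client form a uniform workload with read rate $\lambda/c$. Theorem 1(1), applied to these reads, gives the lower bound.

For the upper bound, run eMCP for each client, with the common epoch length determined by $\theta_c$. The clients share the epoch versions in $n$ slots, and exceptional reads use the spare slots. Only the negligible second summand of (4) is multiplied by $c$. □

### 7.2 Eager and Lazy

**Theorem 9:** *On the uniform workload with fixed $\lambda$ and $s\to\infty$, we have $\rho^*=\Theta(1/s)$. For on-demand policies, even with unlimited space and full knowledge of the future:*

1. *every Eager policy has fetch rate $\Omega(1)$;*
2. *every Lazy policy has fetch rate $\omega(1/s)$.* □

**Proof:** Here $u=\Theta(s)$, so the first claim follows from Theorem 1.

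(1) Call an item *blind at* an integer $j\ge1$ if it is written in both $(j-1,j)$ and $(j+1,j+2)$, and is not read in $(j-1,j+2)$. A version of this item that is current at some time in $[j,j+1]$ is never current when the item is read. An on-demand Eager policy never sees such a version.

An item is blind at $j$ with probability $\beta=(1-1/e)^2e^{-3\lambda}$. Two given items are both blind with probability $\beta^2e^{3\mu/(n-1)}$. By Chebyshev's inequality, at least $\beta n/2$ items are blind at $j$, except with probability $O(1/n)$.

Take $\alpha=\beta/8$, $\delta=2r/(\lambda\alpha^2)$ and $t\ge2u+1$. By Lemma 6(c), with probability $1-o(1)$ we have $\varphi(t)\in(t-2u,t]$. This leaves $O(u)=O(\ln n)$ possible values of $\lfloor\varphi(t)\rfloor$. By a union bound, with probability $1-o(1)$ at least $\beta n/2$ items are blind at $\lfloor\varphi(t)\rfloor$.

By Lemma 6(a,b), with probability $1-o(1)$ at least $\beta n/4$ of these items satisfy
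$$f_d(t)\le v_d(\varphi(t))\le f_d(t+\delta).$$
Both inequalities are strict, because the middle version is nonzero and is never seen. Each of these items therefore has a new version first seen in $[t,t+\delta)$. Summing over disjoint intervals gives a fetch rate of at least $(1-o(1))\beta/(4\delta)$.

(2) By induction over the reads, an on-demand Lazy policy sees the same versions as $L$. When it fetches, it uses $L(R)$ by definition. On a hit, it uses versions that are initial or already seen, so they are no newer than those of $L$. By Lemma 3(1), they are no older.

Hence $G_d(t)\le F_d(t)$. Fix $\varepsilon\in(0,1)$. For $t\ge3u$, Lemma 4 and (2) give, with probability $1-o(1)$,
$$t-(1+2\varepsilon)u<G_d(t)\le t-(1-\varepsilon)u .$$
A single version satisfies this on a set of times of measure at most $3\varepsilon u$. As in Case 1 of Section 5, the fetch rate is at least $(1-o(1))/(3\varepsilon u)$. Since $\varepsilon$ is arbitrary, the claim follows. □

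The batch policy of [1] is proved optimal among schedules that use Lazy. Theorem 9 shows that this restriction alone loses an unbounded factor, already on i.i.d. requests and against an online competitor.

## 8 Conclusion

We have found the asymptotically optimal cost of MCC on two random workloads. Together, monotonicity and consistency spread the effect of a burst of writes through the database at exponential rate $\theta$. No schedule can avoid this, and epochs of length just below $B/\theta$ are asymptotically optimal.

Our proofs assume uniform reads and single-item writes, and we have not measured how quickly the asymptotics take hold. The optimal rate remains open for skewed reads, for set-based writes, and for caches with fewer than $n$ slots. In the last case, our lower bound still applies.

## References

[1] S. An and Y. Cao. Making cache monotonic and consistent. *PVLDB* 16(4):891–904.

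[2] S. An, Y. Cao and W. Zhao. Competitive consistent caching for transactions. *ICDE*, 2022.

[3] D. R. K. Ports, A. T. Clements, I. Zhang, S. Madden and B. Liskov. Transactional consistency and automatic management in an application data cache. *OSDI*, 2010.

[4] A. Z. Tomsic, M. Bravo and M. Shapiro. Distributed transactional reads: the strong, the quick, the fresh & the impossible. *Middleware*, 2018.

[5] D. B. Terry et al. Session guarantees for weakly consistent replicated data. *PDIS*, 1994.

[6] K. Daudjee and K. Salem. Lazy database replication with snapshot isolation. *VLDB*, 2006.

[7] S. Tu, W. Zheng, E. Kohler, B. Liskov and S. Madden. Speedy transactions in multicore in-memory databases. *SOSP*, 2013.

[8] P. Bailis, S. Venkataraman, M. J. Franklin, J. M. Hellerstein and I. Stoica. Probabilistically bounded staleness for practical partial quorums. *PVLDB*, 2012.

[9] X. Li, D. B. H. Cline and D. Loguinov. On sample-path staleness in lazy data replication. *INFOCOM*, 2015.

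[10] Z. Mao, R. Iyer, S. Shenker and I. Stoica. Revisiting cache freshness for emerging real-time applications. arXiv:2412.20221.

[11] B. Randell. System structure for software fault tolerance. *IEEE Trans. Software Eng.*, 1975.

[12] R. H. B. Netzer and J. Xu. Necessary and sufficient conditions for consistent global snapshots. *IEEE Trans. Parallel Distrib. Syst.*, 1995.

[13] B. Lubachevsky, A. Weiss and A. Shwartz. An analysis of rollback-based simulation. *ACM Trans. Model. Comput. Simul.*, 1991.

[14] S. Janson. One, two and three times log n/n for paths in a complete graph with random weights. *Combin. Probab. Comput.*, 1999.

[15] A. Casteigts, M. Raskin, M. Renken and V. Zamaraev. Sharp thresholds in random simple temporal graphs. arXiv:2011.03738.

[16] N. Broutin, N. Kamčev and G. Lugosi. Increasing paths in random temporal graphs. arXiv:2306.11401.
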